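# Convex-Order Comparisons for Linear Stochastic Approximation and TD Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The known error bounds for constant step-size linear stochastic approximation increase with the step-size $\epsilon$, and they account for Markov noise by replacing $\epsilon$ with $\epsilon\tau$, where $\tau$ is a mixing time. We ask whether these are properties of the algorithm or only of the bounds. We answer in the convex order, that is, for all convex losses at once and with no remainder terms. (i) Under i.i.d. noise, the steady-state error increases with the step-size. (ii) Under any finite ergodic Markov chain that is not i.i.d., the error can approximate an arbitrary continuous curve starting at zero, and the algorithm can diverge at prescribed step-sizes while being stable at larger ones. (iii) Nevertheless, the Markovian steady state is dominated by that of an i.i.d. recursion with step-size $4\epsilon\tau$ and a slightly modified sampling law. (iv) For algorithms with delay, momentum or other linear memory, one scalar test problem decides whether they are dominated by the plain algorithm on every i.i.d. problem. We apply the results to temporal difference learning.

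## 1. Introduction

Temporal difference (TD) learning estimates the value function of a fixed policy from observed transitions. With linear function approximation it is a linear recursion with random coefficients. With a constant step-size $\epsilon$, its iterates settle into a steady state around the solution.

Srikant and Ying (2019) showed that under Markov noise the $2n$-th moment of the error is eventually at most $(2n-1)!!\,(c\epsilon\tau)^n$, for $n$ up to order $1/(\epsilon\tau)$. They also showed that higher moments can be infinite. Later work gave high-probability bounds (Durmus et al., 2021, 2022), an expansion of the bias (Huo et al., 2022), and Gaussian approximations (Wang et al., 2026; Zhang and Xie, 2026).

The bounds of Srikant and Ying are increasing functions of the single quantity $\epsilon\tau$. This suggests two rules: a smaller step-size gives a smaller steady-state error, and Markov noise at step-size $\epsilon$ is no worse than independent noise at a step-size of order $\epsilon\tau$. Upper bounds and limit theorems cannot establish either rule, since each compares two actual errors at fixed step-sizes. We ask whether the rules are true.

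The first part of our answer is a dichotomy. The first rule holds for every convex loss when the noise is i.i.d., and it fails for every finite ergodic chain that is not i.i.d. The closest result we know is due to Gürbüzbalaban et al. (2021). For least squares with Gaussian inputs, they show that the tail index decreases with the step-size, provided it is at least one. Our comparison covers the whole distribution, for any i.i.d. coefficients.

The second part is an exact form of the second rule: the Markovian steady state is dominated by an i.i.d. one. Earlier reductions to independent noise either change the algorithm by discarding data (Nagaraj et al., 2020) or incur an error in Wasserstein distance (Zhang and Xie, 2026). Ours applies to the unmodified algorithm, in any norm and dimension, and controls all moments at once. Its main step also gives the exact step-size equivalent of delay and of momentum. Existing analyses of delay, such as Arjevani et al. (2020) and Adibi et al. (2024), bound quadratic losses.

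Several ingredients are classical. Bernoulli representations of averaged iterations appear in Cominetti et al. (2014). Writing a scheme as a convex combination of Euler steps is the basis of strong-stability-preserving methods for ODEs (Shu and Osher, 1988), and the positivity condition in Theorem 3 is of the kind studied there (Spijker, 2007). Hoeffding (1963) wrote dependent sums as averages of independent sums, and Lemma 3 is an analogue for noncommuting products. We also use Doeblin's splitting of a Markov kernel.

Section 2 contains the general results, Section 3 applies them to TD learning, and Section 4 concludes. The longer proofs are in the appendices.

## 2. Linear Stochastic Approximation with Markov Noise

We study the recursion
$$\Theta_{k+1}=\Theta_k+\epsilon\,(A_k\Theta_k+b_k)\tag{1}$$
in $\mathbb R^d$, with deterministic $\Theta_0$. Under *Markov noise*, $(A_k,b_k)=(A(X_k),b(X_k))$ for a stationary Markov chain $(X_k)_{k\in\mathbb Z}$. Under *i.i.d. noise*, the pairs $(A_k,b_k)$ are i.i.d. and integrable, and nothing else is assumed.

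### 2.1 Notation, Assumptions, and Key Ideas

Unless stated otherwise, $\|\cdot\|$ is an arbitrary norm on $\mathbb R^d$ or the induced matrix norm. For Markov noise we use the following assumptions.

- **Assumption 1:** The chain is irreducible and aperiodic on a finite set $\mathcal S$, with transition matrix $\Gamma$ and stationary law $\pi$. We fix $\delta\in[0,1/30]$ and an integer $\tau\ge1$ such that
$$|\Gamma^\tau(x,y)-\pi(y)|\le\delta\,\pi(y)\qquad\text{for all }x,y.$$
- **Assumption 2:** $\|A(x)\|\le1$ and $\|b(x)\|\le b_{\max}$ for all $x$, where $b_{\max}>0$.
- **Assumption 3:** $E[b(X_0)]=0$, and $\bar A=E[A(X_0)]$ is Hurwitz. We let $P$ solve $\bar A^\top P+P\bar A=-I$ and write $\gamma_{\max}$ for its largest eigenvalue.

**Remark 1.** This mixing time is defined by likelihood ratios, whereas that of Srikant and Ying is defined by conditional means. It is at most $\lceil\log_2(1/(\delta\min_x\pi(x)))\rceil$ times the total variation mixing time. We do not need $\delta$ to shrink with $\epsilon$.

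Start an algorithm from $\theta$ at time $-k$ and read its output at time $0$. We call the algorithm *stable* if this output converges in $L^1$, as $k\to\infty$, to a limit that does not depend on $\theta$. The limit is its *steady state*. The steady state of (1) is denoted by $\Theta^\epsilon$.

For integrable random vectors or their laws, $U\le_{cx}V$ means that $E f(U)\le E f(V)$ for every real-valued convex $f$. This compares, in particular, all moments of order $p\ge1$ in all norms.

We identify $\theta$ with $(\theta,1)$ and put
$$H_k=\begin{pmatrix}A_k&b_k\\0&0\end{pmatrix}.$$
One step of (1) is then the affine map $I+\epsilon H_k$, and composition is matrix multiplication. On matrices of this form, $|H|=\max\{\|A\|,\|b\|/b_{\max}\}$ is a submultiplicative norm.

The starting point is that a product is affine in each factor. Let $0\le\epsilon_j\le\eta$, and let $B_j$ be Bernoulli variables with means $\epsilon_j/\eta$, independent of each other and of the data. Then
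$$(I+\epsilon_{k-1}H_{k-1})\cdots(I+\epsilon_0H_0)=E\big[(I+\eta B_{k-1}H_{k-1})\cdots(I+\eta B_0H_0)\,\big|\,\text{data}\big].\tag{2}$$
Thus a run with small steps is the average of runs with large steps on random subsamples. By Jensen's inequality, discarding samples independently and raising the step-size in proportion never reduces a convex loss, whatever the data.

We develop this in three ways. A subsample of i.i.d. data has the law of the original data, which gives monotonicity. A subsample of a Markov chain has a law that depends on $\epsilon$, and a suitable recursion can detect this, which gives the counterexamples. Finally, we replace the $B_j$ by a selection that keeps the chosen samples $\tau$ apart, which gives the comparison with independent noise.

### 2.2 Monotonicity in the Step-Size

For an integrable law $\nu$ on affine maps, let $\nu^{*\ell}$ be the law of a composition of $\ell$ independent maps. Let $\iota=\nu^{*0}$ be the point mass at $I$. We call $\nu$ stable if iterating independent maps with law $\nu$ is stable, and we write $Z_\nu$ for the steady state. The following lemma is proved in Appendix A.

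**Lemma 1.**

(a) If $\mu\le_{cx}\nu$ and $\nu$ is stable, then $\mu$ is stable and $Z_\mu\le_{cx}Z_\nu$.

(b) Let $\mu=\sum_{\ell\ge0}q_\ell\nu^{*\ell}$, where $(q_\ell)$ is a probability law with $q_0<1$. If $\nu$ is stable, then $\mu$ is stable and $Z_\mu$ has the law of $Z_\nu$. If $q_0+q_1=1$, stability of $\mu$ also implies stability of $\nu$.

Below, $\Psi_n$ denotes the $n$-th iterate of (1) with step-size $\eta$, started from $\Theta_0$.

**Theorem 1.** *Suppose that the noise is i.i.d.*

*(a) For deterministic step-sizes $0\le\epsilon_j\le\eta$, we have $\Theta_k\le_{cx}\Psi_{N_k}$, where $N_k=B_0+\dots+B_{k-1}$ is independent of $(\Psi_n)$.*

*(b) If (1) is stable at step-size $\eta$, then it is stable at every $\epsilon\in(0,\eta)$, and*
$$\Theta^\epsilon\le_{cx}\Theta^\eta.$$

*Proof.* Given the $B_j$, the product inside the expectation in (2) has $N_k$ i.i.d. factors. Jensen's inequality gives (a).

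For (b), let $\nu_\epsilon$ be the law of $I+\epsilon H_0$ and let $\rho=\epsilon/\eta$. Since $I+\epsilon H_0=(1-\rho)I+\rho(I+\eta H_0)$, we have $\nu_\epsilon\le_{cx}(1-\rho)\iota+\rho\nu_\eta$. Now apply Lemma 1. ∎

In particular, the stable step-sizes form an interval. On this interval, the order at which the moments become infinite is nonincreasing in $\epsilon$.

**Remark 2.** The comparison fails for every moment of order $p\in(0,1)$. In dimension one, let $b_k$ be an independent fair sign. Let $A_k=-a$ with probability $ra^{-p}$ and $A_k=-1$ otherwise, where $2^p-1<r<1$. As $a\to\infty$,
$$E|1+A_k|^p\to r<1,\qquad E|1+A_k/2|^p\to2^{-p}(1+r)>1,\qquad E\log|1+A_k/2|\to-\log2.$$
For large $a$, the series for the stationary solution converges almost surely at both $\epsilon=1$ and $\epsilon=1/2$. Its $p$-th moment is finite at $\epsilon=1$. It is infinite at $\epsilon=1/2$, because by symmetry it is at least half the $p$-th moment of each term.

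The next theorem shows that any dependence in the chain, however weak, destroys monotonicity. It is proved in Appendix E.

**Theorem 2.** *Let $(X_k)$ satisfy Assumption 1 and not be i.i.d. Let $\|\cdot\|$ be the Euclidean norm.*

*(a) Let $\varphi:[0,1]\to[0,\infty)$ be continuous with $\varphi(0)=0$, and let $\zeta>0$. There are $d$, $A(\cdot)$ and $b(\cdot)$, satisfying Assumption 3 and $\|A(x)\|\le2$, such that for all $\epsilon\in(0,1]$ the recursion is stable and*
$$E\big(\|\Theta^\epsilon\|-\varphi(\epsilon)\big)^2\le\zeta.$$

*(b) Let $p\ge1$, and let $K_0,K_1\subset(0,1]$ be disjoint compact sets. There are $d$ and $A(\cdot)$, with $\bar A$ Hurwitz and $\|A(x)\|\le2$, such that for every $b(\cdot)$:*

- *for $\epsilon\in K_0$, the recursion is stable and $E\|\Theta^\epsilon\|^p<\infty$;*
- *for $\epsilon\in K_1$, the norm of $(I+\epsilon A_{k-1})\cdots(I+\epsilon A_0)$ grows exponentially almost surely;*
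- *with i.i.d. samples from $\pi$ in place of the chain, the recursion is stable for all $\epsilon\in(0,1]$.*

Together, Theorems 1 and 2 show that a finite ergodic chain makes the mean-square error monotone in the step-size for all $A(\cdot)$ and $b(\cdot)$ if and only if it is i.i.d.

### 2.3 Delay and Momentum

Srikant and Ying handle Markov noise by comparing $\Theta_k$ with the stale iterate $\Theta_{k-\tau}$. We therefore first determine the exact cost of staleness. The argument covers every algorithm of the form
$$\Theta_k=\Theta_0+\sum_{j=0}^{k-1}g_{k-j}\,(A_j\Theta_j+b_j),\tag{3}$$
where the real numbers $g_n$ have a finite positive limit. For $\eta>0$, define the power series
$$g(z)=\sum_{n\ge1}g_nz^n,\qquad w(z)=\frac{g(z)}{\eta+g(z)}=\sum_{n\ge1}w_nz^n.$$

To check the signs of such coefficients we use a non-oscillation criterion for delay equations (cf. Győri and Ladas, 1991). Appendix B contains a proof.

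**Lemma 2.** Let $q(z)=\sum_{n\ge1}q_nz^n$ be nonzero with nonnegative coefficients, and suppose that $q(z_0)\le z_0-1$ for some $z_0>1$. Then the coefficients of $1/(1-z+q(z))$ are nonnegative and sum to $1/q(1)$.

**Theorem 3.** *The following are equivalent.*

*(a) $w_n\ge0$ for all $n$.*

*(b) In every dimension, and for every i.i.d. noise under which (1) is stable at step-size $\eta$, algorithm (3) is stable and its steady state is $\le_{cx}\Theta^\eta$.*

*(c) The conclusion of (b) holds for the scalar problem $A_k=-1/\eta$, $b_k=\xi_k/\eta$, where the $\xi_k$ are independent fair signs.*

*When these hold, $(w_n)$ is a probability law. Moreover, under any i.i.d. noise, $\Theta_k\le_{cx}\Psi_{N_k}$, where $N_k$ is the number of points in $[1,k]$ of an independent renewal process with increment law $(w_n)$.*

*Proof.* Assume (a). Then $g=\eta w/(1-w)$ has nonnegative coefficients, so the identity $w(\eta+g)=g$ can be evaluated on $[0,1)$. Since $g(z)\to\infty$ as $z\uparrow1$, we get $\sum_nw_n=1$.

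Put $u_j=A_j\Theta_j+b_j$. In generating functions, (3) reads $\Theta-\Theta_0=gu$. Hence $w\cdot(\Theta-\Theta_0+\eta u)=\Theta-\Theta_0$, which says that
$$\Theta_k=\sum_{n=1}^kw_n\,(I+\eta H_{k-n})\Theta_{k-n}+\Big(\sum_{n>k}w_n\Big)\Theta_0.$$
Let $S_1<S_2<\cdots$ be the renewal points. Iterating this identity, the output at time $0$ of a run started from $\theta$ at time $-k$ equals
$$E\big[(I+\eta H_{-S_1})\cdots(I+\eta H_{-S_{N_k}})\,\theta\,\big|\,\text{data}\big].$$
The matrices $H_{-S_i}$ are i.i.d. and independent of the renewal process. Jensen's inequality gives the finite-time claim. Since $N_k\to\infty$, stability at step-size $\eta$ makes the expression inside the expectation converge in $L^1$ to a copy of $\Theta^\eta$. This proves (b).

In the problem of (c), the recursion with step-size $\eta$ is $\Psi_{k+1}=\xi_k$, which is stable. So (b) implies (c).

Assume (c). From $\theta=0$, the output of (3) is $\sum_{n\le k}w_n\xi_{-n}$. Its $L^1$ limit is dominated by a fair sign, so it lies in $[-1,1]$. The partial sums are conditional expectations of the limit, so they also lie in $[-1,1]$. Hence $\sum_n|w_n|\le1$. Letting $z\uparrow1$ in $w(\eta+g)=g$ gives $\sum_nw_n=1$, and (a) follows. ∎

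**Corollary 1.** *Statement (b) of Theorem 3 holds:*

- *for the delayed recursion $\Theta_{k+1}=\Theta_k+\epsilon(A_{k-m}\Theta_{k-m}+b_{k-m})$ with $m\ge1$, if and only if*
$$\eta\ge\epsilon\,\frac{(m+1)^{m+1}}{m^m};$$
- *for the momentum recursion $\Theta_{k+1}=\Theta_k+\epsilon(A_k\Theta_k+b_k)+\beta(\Theta_k-\Theta_{k-1})$ with $0<\beta<1$, if and only if*
$$\eta\ge\frac{\epsilon}{(1-\sqrt\beta)^2}.$$

*Both recursions start with no pending updates and no momentum.*

*Proof.* With $\rho=\epsilon/\eta$, the two series are
$$w(z)=\frac{\rho z^{m+1}}{1-z+\rho z^{m+1}}\qquad\text{and}\qquad w(z)=\frac{\rho z}{1-(1+\beta-\rho)z+\beta z^2}.$$
By Pringsheim's theorem, nonnegative coefficients force the denominator to have a positive root. This happens exactly when $\rho\le m^m/(m+1)^{m+1}$ and $\rho\le(1-\sqrt\beta)^2$, respectively.

Conversely, the first condition suffices by Lemma 2 with $z_0=1+1/m$. Under the second, both roots are positive, so $w$ is $\rho z$ times a product of two geometric series with positive ratios. ∎

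The constant $m^m/(m+1)^{m+1}$ is the classical non-oscillation threshold for delay difference equations. It is also the threshold in the local lemma for $m$-dependent events (cf. Shearer, 1985).

### 2.4 Exchanging Mixing Time for Step-Size

We return to (1) with Markov noise. Throughout this subsection,
$$\epsilon\tau\le1/9,\qquad\eta=4\epsilon\tau,\qquad m=\tau-1.$$

Samples less than $\tau$ apart interact in (1), so we group them. A *cluster* is a finite, possibly empty, sequence $c=(i_1,\dots,i_r)$ with entries in $\{1,\dots,m\}$. Put
$$\ell(c)=i_1+\dots+i_r,\qquad p(c)=(1-\epsilon m)\epsilon^r,\qquad H_j^c=H_jH_{j-i_1}H_{j-i_1-i_2}\cdots H_{j-\ell(c)}.$$
Then $p$ is a probability law on clusters. The empty cluster has probability $1-\epsilon m$ and gives $H_j^c=H_j$.

**Lemma 3.** There is a probability law $(s_n)_{n\ge1}$ with the following property. Draw $c_1,c_2,\dots$ from $p$ and $n_1,n_2,\dots$ from $s$, independently of each other and of $X$. Set
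$$t_1=-n_1,\qquad t_{i+1}=t_i-\ell(c_i)-m-n_{i+1},\qquad G_i=I+\eta H_{t_i}^{c_i}.$$
Let $N_k$ be the number of indices $i$ with $t_i-\ell(c_i)\ge-k$. Then
$$(I+\epsilon H_{-1})\cdots(I+\epsilon H_{-k})=E[\,G_1\cdots G_{N_k}\mid X\,].$$

The map $G_i$ uses only the data in $[t_i-\ell(c_i),t_i]$, and these intervals are at least $\tau$ apart. So the $G_i$ are nearly independent. The next lemma removes the remaining dependence. In it, $H^c$ denotes $H_0^c$ for an independent cluster $c$ with law $p$.

**Lemma 4.** Under Assumptions 1 and 2, there are a random matrix $H'$ and a number $\kappa\in[1/3,1]$ such that
$$|H'|\le1,\qquad \operatorname{law}(H')\ge(1-11\delta)\operatorname{law}(H^c),\qquad |EH'-\kappa EH^c|\le\epsilon\tau.$$
If the law $\nu$ of $I+\eta H'$ is stable, then $\sup_n\|G_1\cdots G_n\theta\|$ is integrable, and $G_1\cdots G_n\theta$ converges almost surely to a limit $Z$ that does not depend on $\theta$. Moreover, $Z\le_{cx}Z_\nu$.

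These lemmas are proved in Appendices C and D. They give our main comparison.

**Theorem 4.** *Let Assumptions 1–3 hold and let $\epsilon\tau\le1/9$. There is a random pair $(A',b')$ such that:*

*(i) $\|A'\|\le1$ and $\|b'\|\le b_{\max}$;*

*(ii) its law is within total variation distance $\epsilon\tau+11\delta$ of the law of $(A(X_0),b(X_0))$;*

*(iii) $\|EA'-\kappa\bar A\|\le3\epsilon\tau$ for some $\kappa\in[1/3,1]$, and $\|Eb'\|\le3\epsilon\tau\,b_{\max}$;*

*(iv) if the recursion with i.i.d. copies of $(A',b')$ and step-size $4\epsilon\tau$ is stable, with steady state $\Psi'$, then the Markovian recursion (1) is stable and*
$$\Theta^\epsilon\le_{cx}\Psi'.$$

*When the norm is Euclidean, the stability hypothesis in (iv) holds whenever $\gamma_{\max}\epsilon\tau<1/30$.*

*Proof.* Let $(A',b')$ be the blocks of $H'$. Since $H^c=H_0$ with probability at least $1-\epsilon\tau$, and $|H^c|\le1$, properties (i)–(iii) follow from Lemma 4.

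For (iv), note that $N_k\to\infty$ almost surely. By Lemmas 3 and 4 and dominated convergence, the output of (1) converges in $L^1$ to $E[Z\mid X]$. Hence
$$\Theta^\epsilon=E[Z\mid X]\le_{cx}Z\le_{cx}\Psi'.$$

Finally, let $W(\theta)=\theta^\top P\theta$. By (i) and (iii),
$$E\,W\big((I+\eta A')\theta\big)\le W(\theta)-\eta\,(\kappa-6\gamma_{\max}\epsilon\tau-\gamma_{\max}\eta)\,\|\theta\|^2.$$
The expression in parentheses is $\kappa-10\gamma_{\max}\epsilon\tau>0$, so the i.i.d. products decay geometrically in mean square. ∎

Consequently, any bound on a convex function of the steady-state error that holds for i.i.d. recursions satisfying (i) and (iii) also holds for Markov noise, with $4\epsilon\tau$ in place of the step-size. If $\delta=\epsilon$, as in Srikant and Ying, the distance in (ii) is at most $12\epsilon\tau$.

**Remark 3.** The sampling law has to be modified. Apply Theorem 2(b) with $K_1$ a single small step-size, and rescale $A(\cdot)$ to satisfy Assumption 2. Then (1) diverges with $\epsilon\tau$ as small as we like, while the unmodified i.i.d. recursion is stable at step-size $4\epsilon\tau$.

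The factor $\tau$ is also needed. For a slowly switching symmetric chain on $\{-1,1\}$ with $A(x)=-1$, $b(x)=x$ and $\delta=1/30$, the variance of $\Theta^\epsilon$ is of order $\epsilon\tau$. For small $\epsilon\tau$, an i.i.d. recursion satisfying (i) and (iii) has variance $O(\eta)$ at a small step-size $\eta$.

**Remark 4.** A stale iterate removes most of the modification. Consider
$$\Theta_{k+1}=\Theta_k+\epsilon\big(A(X_k)\Theta_{k-\tau+1}+b(X_k)\big),\tag{4}$$
with the iterate held constant before the start. The proof of Lemma 3 applies with $p$ concentrated on the empty cluster and $\rho=\epsilon/\eta$. So Theorem 4 holds for (4) with the distance in (ii) reduced to $11\delta$, which can be taken exponentially small in $\tau$.

## 3. TD Learning

Let $(Z_k)$ be the stationary state sequence of a finite, irreducible and aperiodic Markov reward process, with rewards $c(i)$ and discount factor $\alpha\in[0,1)$. In this section the norm is Euclidean. The features satisfy $\|\phi(i)\|\le1$, and $E[\phi(Z_0)\phi(Z_0)^\top]$ has smallest eigenvalue $\omega>0$. We measure the iterate from the TD fixed point $\theta^*$.

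### 3.1 TD(0)

TD(0) is the recursion (1) with $X_k=(Z_k,Z_{k+1})$ and
$$A(X_k)=-\phi(Z_k)\big(\phi(Z_k)-\alpha\phi(Z_{k+1})\big)^\top,\qquad b(X_k)=c(Z_k)\phi(Z_k)+A(X_k)\theta^*.$$
Put $v_j=\phi(Z_j)^\top\theta$ and $D(\theta)=-\theta^\top\bar A\theta=Ev_0^2-\alpha E[v_0v_1]$. Stationarity gives the standard inequalities
$$D(\theta)\ge(1-\alpha)\omega\|\theta\|^2,\qquad E\|A(X_0)\theta\|^2\le E(v_0-\alpha v_1)^2\le2D(\theta).$$
Therefore
$$E\|(I+\eta A(X_0))\theta\|^2\le\|\theta\|^2-2\eta(1-\eta)D(\theta).\tag{5}$$
So TD(0) with i.i.d. transitions is stable for all $\eta\in(0,1)$. Theorem 1 and Corollary 1 now give the following.

**Corollary 2.** *With i.i.d. stationary transitions, the steady-state error of TD(0) increases in the convex order on $0<\epsilon<1$. The algorithm remains stable with delay $m$ if $e(m+1)\epsilon\le1$, and with momentum $\beta$ if $\epsilon<(1-\sqrt\beta)^2$. These conditions do not involve $\alpha$ or $\omega$.*

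For sampling along one trajectory, we check the assumptions of Section 2.1.

- **Assumption 1** holds on the set of possible transitions, with $\tau$ one larger than for $(Z_k)$.
- **Assumption 2** holds after scaling the features so that $\|\phi(i)\|^2\le1/(1+\alpha)$.
- **Assumption 3** follows from the lower bound on $D$ and the definition of $\theta^*$.

Theorem 4 therefore applies. Repeating its last calculation with $W(\theta)=\|\theta\|^2$ shows that the comparison recursion is stable when $\epsilon\tau<(1-\alpha)\omega/15$.

For the stale version (4), take $\delta=(1-\alpha)\omega/50$. A step of the comparison recursion obeys (5) with probability $1-11\delta$. Otherwise its linear part multiplies $\|\theta\|^2$ by at most $(1+\eta)^2$. The average is a contraction for all $\eta\le4/9$. So $\epsilon\tau\le1/9$ suffices, and $\alpha$ and $\omega$ enter only logarithmically, through $\tau$.

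### 3.2 TD(λ)

Replace the leading factor $\phi(Z_k)$ in $A$ and $b$ by the truncated trace $\sum_{i=0}^L(\alpha\lambda)^i\phi(Z_{k-i})$, where $\lambda\in[0,1]$. Take $X_k=(Z_{k-L},\dots,Z_{k+1})$.

- **Assumption 1** holds with $\tau$ larger by $L+1$ than for $(Z_k)$.
- **Assumption 2** holds if $\|\phi(i)\|^2\le(1-\alpha\lambda)/(1+\alpha)$.
- **Assumption 3** holds because $-\theta^\top\bar A\theta$ equals $Ev_0^2$ minus a convex combination of the numbers $\alpha^jE[v_0v_j]$, $1\le j\le L+1$. It is therefore at least $(1-\alpha)\omega\|\theta\|^2$.

So Theorem 4 applies as before. The untruncated trace does not satisfy Assumption 1, and we do not treat it.

## 4. Conclusions

Decreasing the step-size improves the steady state of linear stochastic approximation for every convex loss when the noise is i.i.d., and no other finite ergodic chain has this property for all problems. Markov noise can still be exchanged for a factor of $4\tau$ in the step-size, at the price of a small and unavoidable change in the sampling law. The i.i.d. comparisons hold at finite times as well, while Theorem 4 concerns only the steady state. We do not know whether its likelihood-ratio mixing time can be replaced by a weaker one.

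## Appendix A. Proof of Lemma 1

Write independent maps with law $\nu$ as $G_i\theta=M_i\theta+y_i$, and put $a_n=E\|M_1\cdots M_n\|$. Stability implies $a_n\to0$. Since $a_{n+n'}\le a_na_{n'}$, it then implies $\sum_na_n<\infty$. Conversely, if this sum is finite, $G_1\cdots G_n\theta$ converges almost surely and in $L^1$ to $\sum_{i\ge1}M_1\cdots M_{i-1}y_i$. So stability is equivalent to $\sum_na_n<\infty$.

(a) For convex $f$, both $f(G_1\cdots G_n\theta)$ and $\|M_1\cdots M_n\|$ are convex in each $G_i$. Changing the law of one factor at a time from $\mu$ to $\nu$ cannot decrease their expectations. Hence $\mu$ is stable, and $Ef(Z_\mu)\le Ef(Z_\nu)$ for Lipschitz convex $f$. Every convex function is an increasing limit of such functions.

(b) A product of $n$ maps with law $\mu$ can be realized as $G_1\cdots G_{T_n}$, where $(T_n)$ is an independent random walk with increment law $(q_\ell)$. The walk visits each integer at most $1/(1-q_0)$ times in expectation. Therefore
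$$\sum_{n\ge0}Ea_{T_n}\le\frac1{1-q_0}\sum_{n\ge0}a_n,$$
with equality if $q_0+q_1=1$. If $\nu$ is stable, then $\mu$ is integrable, because the products $G_1\cdots G_n$ are bounded in $L^1$. The two limits agree because $T_n\to\infty$. ∎

## Appendix B. Proof of Lemma 2

The function $F(z)=1-z+q(z)=\sum_jF_jz^j$ satisfies $F(1)>0\ge F(z_0)$. So it has a root $z_1\in(1,z_0]$. For $n\ge1$, the coefficient of $z^n$ in $F(z)/(1-z/z_1)$ is
$$z_1^{-n}\sum_{j\le n}F_jz_1^j=-z_1^{-n}\sum_{j>n}q_jz_1^j\le0.$$
Thus $F(z)=(1-z/z_1)(1-h(z))$, where $h$ has nonnegative coefficients and $h(0)=0$. Since $F(1)>0$, we have $h(1)<1$. So $1/F$ is the product of the series $\sum_n(z/z_1)^n$ and $\sum_nh(z)^n$. Both have nonnegative coefficients and converge at $z=1$, where their product is $1/q(1)$. ∎

## Appendix C. Proof of Lemma 3

**The gap law.** Let $\rho=\epsilon/((1-\epsilon m)\eta)$ and
$$q(z)=\rho\sum_cp(c)z^{\ell(c)+\tau}=\frac\epsilon\eta\cdot\frac{z^\tau}{1-\epsilon(z+\dots+z^m)}.$$
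If $m=0$, then $q(2)=1/2\le2-1$. If $m\ge1$, take $z_0=1+1/m$. Then $z_0^m\le e$, and
$$q(z_0)\le\frac1{4\tau}\cdot\frac{e\tau/m}{1-e/9}\le\frac1m=z_0-1.$$
Since $q(1)=\rho$, Lemma 2 shows that
$$s(z)=\frac{\rho z}{1-z+q(z)}=\sum_{n\ge1}s_nz^n$$
defines a probability law.

**Expansion into clusters.** Fix the data and $k$, and replace $H_j$ by $0$ for $j<-k$. Let $U_j=I$ for $j\le-k$, and let $U_{j+1}=(I+\epsilon H_j)U_j$. We must compute $U_0$. Summing the last $m$ increments gives
$$H_jU_j=H_jU_{j-m}+\epsilon\sum_{i=1}^mH_j\,(H_{j-i}U_{j-i}).$$
By induction on $j$, it follows that
$$H_jU_j=\frac1{1-\epsilon m}\sum_cp(c)\,H_j^c\,U_{j-\ell(c)-m},$$
where only finitely many terms are nonzero. Define
$$Y_j=\sum_cp(c)\,(I+\eta H_j^c)\,U_{j-\ell(c)-m}.$$
The recursion for $U$ becomes
$$U_{j+1}-U_j+\rho\sum_cp(c)\,U_{j-\ell(c)-m}=\rho Y_j.$$

**Inversion.** With $z$ acting as the backward shift, the last equation is $(1-z+q(z))U=\rho zY$. The sequences $U$ and $Y$ are bounded on the nonpositive integers, and $1/(1-z+q(z))$ has summable coefficients. Hence $U=s(z)Y$, that is,
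$$U_j=\sum_{n\ge1}\sum_cs_n\,p(c)\,(I+\eta H^c_{j-n})\,U_{j-n-\ell(c)-m}.$$
Apply this identity $k$ times, starting from $j=0$. The remaining factor $U$ then has index at most $-k$ and equals $I$. Every cluster that reaches before time $-k$ also contributes $I$. The other clusters contribute $G_1,\dots,G_{N_k}$. ∎

## Appendix D. Proof of Lemma 4

### D.1 Independent blocks

Let $\nu_0$ be the law of $I+\eta H^c$, let $\bar H=EH^c$, and let $\Pi$ be the matrix with all rows equal to $\pi$.

Read backward in time, $X$ is a Markov chain with a kernel $\Gamma_*$ that satisfies $\Gamma_*^n(x,y)/\pi(y)=\Gamma^n(y,x)/\pi(x)$. For $n\ge\tau$, this ratio lies in $[1-\delta,1+\delta]$. The transition from the earliest state of one cluster to the latest state of the next has kernel $\sum_ns_n\Gamma_*^{m+n}$. This kernel can therefore be written as
$$(1-\delta)\Pi+\delta R,\qquad 0\le R\le2\Pi,\qquad\pi R=\pi,$$
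with $R$ stochastic. If $\delta=0$, the $G_i$ are i.i.d. and we take $H'=H^c$ and $\kappa=1$. Assume from now on that $\delta>0$.

The remaining claims concern only the law of $(G_i)$. So we may generate each transition between clusters by choosing $\Pi$ with probability $1-\delta$ and $R$ otherwise. Cut the sequence whenever $\Pi$ is chosen. The resulting blocks are i.i.d., and the product over one block has law
$$\mu=\sum_{\ell\ge1}(1-\delta)\delta^{\ell-1}\mu_\ell,\qquad\text{where}\quad\mu_\ell\le2^{\ell-1}\nu_0^{*\ell}\tag{6}$$
as measures. Here $\mu_\ell$ is the law given that the block has length $\ell$, and the inequality comes from $R\le2\Pi$. Since $\pi R=\pi$, each factor of a block of given length has law $\nu_0$.

Let $I+\Delta$ be the mean of $\mu$, and let $L$ be the block length. Expand the product over a block, and use $|H^c|\le1$, $\delta\le1/30$ and $\eta\le1/2$. This gives
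$$|\Delta|\le E(1+\eta)^L-1=\frac\eta{1-\delta(1+\eta)}\le1.06\,\eta,$$
$$\Big|\Delta-\frac{\eta\bar H}{1-\delta}\Big|\le E\big[(1+\eta)^L-1-\eta L\big]\le1.1\,\delta\eta^2.$$

### D.2 Construction of $H'$

Put
$$u=4\delta,\qquad a=(1-u)(1-11\delta),\qquad\tilde\Delta=\Delta(I+ua\Delta)^{-1},\qquad J=(1-u)\,a\,\tilde\Delta.$$
The Neumann series gives $|\tilde\Delta-\Delta|\le u|\Delta|^2/(1-u|\Delta|)\le4.9\,\delta\eta^2$. Therefore
$$\Big|\frac{\tilde\Delta}\eta-\frac{\bar H}{1-\delta}\Big|\le6\delta\eta.\tag{7}$$

Define the deterministic matrix $H^*$, whose last row is zero, by
$$(1-11\delta)\bar H+11\delta H^*=J/\eta.$$
Since $(1-u)^2/(1-\delta)\in[1-8\delta,1]$, inequality (7) gives
$$11\delta\,|H^*|\le\big|(1-u)^2\tilde\Delta/\eta-\bar H\big|\le8\delta+6\delta\eta\le11\delta.$$

Let $H'$ be a copy of $H^c$ with probability $1-11\delta$, and let it equal $H^*$ otherwise. Then $|H'|\le1$ and $EH'=J/\eta$. Put
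$$\kappa=\frac{(1-11\delta)(1-u)^2}{1-\delta}\in[1-19\delta,1]\subset[1/3,1].$$
By (7), $|EH'-\kappa\bar H|\le6\delta\eta\le\epsilon\tau$. This proves the three stated properties of $H'$.

### D.3 Domination

Compose a geometric number of independent maps with law $\nu$. The result has law
$$\mu'=\sum_{\ell\ge1}(1-u)u^{\ell-1}\nu^{*\ell}.$$
We have $\nu\ge(1-11\delta)\nu_0$ and $u(1-11\delta)\ge2\delta$. Together with (6), this gives
$$\mu'\ge a\sum_{\ell\ge1}(2\delta)^{\ell-1}\nu_0^{*\ell}\ge a\mu$$
as measures. So $\mu'=a\mu+(1-a)\mu''$ for a probability law $\mu''$.

The mean of $\nu$ is $I+J$. By the definition of $J$, the mean of $\mu'$ is
$$\sum_{\ell\ge1}(1-u)u^{\ell-1}(I+J)^\ell=I+J\big((1-u)I-uJ\big)^{-1}=I+a\Delta.$$
Hence $\mu''$ has mean exactly $I$, and Jensen's inequality gives
$$a\mu+(1-a)\iota\le_{cx}\mu'.$$

Suppose that $\nu$ is stable. Apply Lemma 1(b) to $\mu'$, then Lemma 1(a), and then Lemma 1(b) to $a\mu+(1-a)\iota$. We find that $\mu$ is stable and $Z_\mu\le_{cx}Z_\nu$.

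Finally, let $M_n$ be the linear part of $G_n$. Let $\hat M_i$ and $L_i$ be the linear part and the length of the $i$-th block. Then
$$\sum_{n\ge1}\|M_1\cdots M_n\|\le\sum_{i\ge0}\|\hat M_1\cdots\hat M_i\|\,L_{i+1}(1+\eta)^{L_{i+1}}.$$
The right side is integrable, because the blocks are independent, $\mu$ is stable and $\delta(1+\eta)<1$. The translation parts of the $G_n$ are bounded by $\eta b_{\max}$. So $G_1\cdots G_n\theta$ has an integrable supremum and converges almost surely. Taking the limit along the ends of blocks identifies it as $Z_\mu$. ∎

## Appendix E. Proof of Theorem 2

### E.1 The subsampled chain determines the step-size

Keep each sample independently with probability $\epsilon$, using Bernoulli variables $B_j$. The kept samples form a Markov chain with stationary law $\pi$ and kernel
$$\Gamma_\epsilon=\sum_{n\ge1}\epsilon(1-\epsilon)^{n-1}\Gamma^n=\Pi+\epsilon\Lambda\big(I-(1-\epsilon)\Lambda\big)^{-1},\qquad\Lambda=\Gamma-\Pi.$$
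The matrix $\Lambda$ has spectral radius less than one, so $\Gamma_\epsilon$ extends continuously to $\Gamma_0=\Pi$. The equality $\Gamma_\epsilon=\Gamma_{\epsilon'}$ implies $(\epsilon-\epsilon')\Lambda(I-\Lambda)=0$. Since the chain is not i.i.d., $\Lambda\ne0$. So $\epsilon\mapsto\Gamma_\epsilon$ is injective on $[0,1]$.

For $\psi:\mathcal S^n\to\mathbb R$, let $\bar\psi(\epsilon)$ be the mean of $\psi$ over $n$ consecutive states of the stationary $\Gamma_\epsilon$-chain. As $n$ and $\psi$ vary, these functions form a vector space. We claim that it is dense in $C[0,1]$.

Fix a state $x_0$. The probability of following a given loop from $x_0$ to $x_0$ is of the form $\bar\psi$. Concatenating loops multiplies these probabilities, so together with the constants they span an algebra. They determine the law of the excursions from $x_0$, and hence the irreducible kernel $\Gamma_\epsilon$. So the algebra separates points, and the Stone–Weierstrass theorem proves the claim.

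Let $W_j\in\mathcal S^n$ list the last $n$ samples kept before time $j$. In stationarity,
$$E\psi(W_j)=\bar\psi(\epsilon),\qquad E[B_j\psi(W_{j+1})]=\epsilon\bar\psi(\epsilon).$$
Couple two copies of the Markov chain $(X_j,W_j)$ using the same $B_j$. They agree once the $X$-chains have met and $n$ further samples have been kept. Hence, from any start,
$$\text{the law of }(X_j,W_j)\text{ is within }Ce^{-\epsilon j/C}\text{ of stationarity in total variation},\tag{8}$$
where $C$ does not depend on $\epsilon\in(0,1]$.

Let $(e_y)_{y\in\mathcal S^n}$ be the standard basis of $\mathbb R^{\mathcal S^n}$, and define $T_xe_{(y_1,\dots,y_n)}=e_{(y_2,\dots,y_n,x)}$. Each $T_x$ preserves the sum of the coordinates. Every product of $n$ of them vanishes on the subspace $V$ of vectors with sum zero. So the $T_x$ are simultaneously triangular, with diagonal $(1,0,\dots,0)$, in a basis adapted to $V$.

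Rescaling this basis makes the off-diagonal entries small. Declaring it orthonormal gives a Euclidean norm with $\|T_x-I\|\le3/2$. Multiplying the norm by a constant preserves this bound.

### E.2 Proof of part (a)

Fix $\zeta'>0$, and choose $\psi$ with $|\bar\psi-\varphi|\le\zeta'$ on $[0,1]$. Let $u^*=\pi^{\otimes n}$. Scale the norm so that $\|u-u^*\|\le\zeta'$ for all probability vectors $u$. On $V\times\mathbb R$, for a small $t\in(0,1)$, define
$$A(x)(v,z)=\big((T_x-I)v,\ t(\psi^\top v-z)\big),\qquad b(x)=\big((T_x-I)u^*,\,0\big),$$
where $\psi^\top v=\sum_y\psi(y)v(y)$.

We have $Eb(X_0)=0$, and $\|A(x)\|\le2$ for small $t$. The $A(x)$ are simultaneously triangular with diagonal entries $-1$ and $-t$. So $\bar A$ is Hurwitz, and for every $\epsilon\in(0,1]$ the products decay geometrically along every path.

By (2) with $\eta=1$, the stationary solution satisfies $u^*+v_j=E[e_{W_j}\mid X]$. Hence $\|v_0\|\le\zeta'$ and
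$$z_0=E\Big[\sum_{j\ge1}\epsilon t(1-\epsilon t)^{j-1}\big(\psi(W_{-j})-\bar\psi(0)\big)\,\Big|\,X\Big].$$
The mean of $z_0$ is $\bar\psi(\epsilon)-\bar\psi(0)$, which is within $2\zeta'$ of $\varphi(\epsilon)$.

By (8), the absolute autocovariances of $\psi(W_j)$ sum to at most $C'/\epsilon$, where $C'$ does not depend on $\epsilon$ or $t$. The weights in the sum are at most $\epsilon t$ and add up to one. So $\operatorname{Var}(z_0)\le C't$, and
$$\Big(E\big(\|\Theta^\epsilon\|-\varphi(\epsilon)\big)^2\Big)^{1/2}\le3\zeta'+\sqrt{C't}.$$
It remains to take $\zeta'$ small and then $t$ small. ∎

### E.3 Proof of part (b)

Choose $\psi$ with $\bar\psi\le-1$ on $K_0\cup\{0\}$ and $\bar\psi\ge1$ on $K_1$. For a small $t>0$, put
$$A(x)=\operatorname{diag}(e^{t\psi})\,T_x-I,$$
so that $\|A(x)\|\le2$. In the standard basis, the product $Q_k=(I+\epsilon A_{k-1})\cdots(I+\epsilon A_0)$ has nonnegative entries. Start from $W_0=y$. By (2) with $\eta=1$,
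$$\|Q_ke_y\|_1=E[e^{t\Sigma_k}\mid X],\qquad\text{where}\quad\Sigma_k=\sum_{j=0}^{k-1}B_j\psi(W_{j+1}).\tag{9}$$

Let $\epsilon\in K_1$. By the ergodic theorem, $\Sigma_k/k\to\epsilon\bar\psi(\epsilon)\ge\epsilon$ almost surely and boundedly. Jensen's inequality in (9) gives
$$\liminf_{k\to\infty}\frac1k\log\|Q_ke_y\|_1\ge t\epsilon\qquad\text{almost surely.}$$

Now consider $K_0$, which is bounded away from zero. By (8), there is an integer $L$ such that $E[\Sigma_L\mid X_0,W_0]\le-1$ for all $\epsilon\in K_0$ and all starting states. For small $t$,
$$E[e^{pt\Sigma_L}\mid X_0,W_0]\le1-pt+(ptL\|\psi\|_\infty)^2<1.$$
By the Markov property and (9), $E\|Q_ke_y\|_1^p\le Ee^{pt\Sigma_k}$ decays geometrically. So the recursion is stable, and the series for $\Theta^\epsilon$ converges in $L^p$.

Since $\bar\psi(0)\le-1$, the same argument applies to i.i.d. samples from $\pi$ at step-size one, after decreasing $t$ if necessary. That recursion is therefore stable, and Theorem 1 extends its stability to all smaller step-sizes. Taking expectations of its products shows that $(I+\bar A)^k\to0$, so $\bar A$ is Hurwitz. ∎
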